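# Rates of convergence for the smoothest function in the taut string tube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression function $g$ which minimizes $\int (g'')^2$ among those whose integral lies in the taut string tube. The design is equidistant, the noise is Gaussian, the signal $f$ is in $C^5$, and the tube has constant radius $\lambda$ with $n^{-6/11}\ll\lambda\ll1$. At interior points with $f^{(5)}\neq0$ the error has exact order $n^{-5/11}$. Its limit law does not depend on $\lambda$ and is given by an obstacle problem over Brownian motion.

Majidi and Davies additionally fix the local extremes at the midpoints of the extreme intervals of the taut string. If the critical points of $f$ are interior and nondegenerate and $\lambda=cn^{-1/2}$, the maximal error near the extremes then has exact order $n^{-13/36}$. If also $f^{(5)}\ne0$ at the extremes, the minimizer without shape constraints has the right number of extremes with probability tending to one. It locates them at rate $n^{-4/11}$, against $n^{-2/9}$ for the midpoints.

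## 1 Introduction

Suppose that the data are generated by

$$y_i=f(t_i)+\sigma\xi_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$

where $f$ is fixed, $\sigma>0$ and the $\xi_i$ are independent standard normal variables. Majidi and Davies [11] fit such data in two steps. A taut string in a tube around the integrated data supplies the number and locations of the local extremes. The functional

$$S(g)=\int_0^1 g''(t)^2\,dt$$

is then minimized over the functions with these extremes whose integral stays in the tube. Their paper is concerned with computing the minimizer. We ask how close it is to $f$, and what the tube and the prescribed locations each contribute to the error.

It turns out that the tube selects a local bandwidth by itself. Write the integral of $g-f$ as $u$. Up to boundary terms,

$$S(g)=S(f)+\int (u''')^2-2\int f^{(5)}u .$$

Where $f^{(5)}\ne0$, the last term presses $u$ against one wall of the tube. A constant shift of $u$ does not change $g$, so the distance to the wall is immaterial. What remains is an elastic curve lying on a rough surface, and it bridges gaps of length $\ell$ with $\ell^6\approx\sqrt{\ell/n}$. This suggests an error of order $\ell^5=n^{-5/11}$, which is the optimal rate for functions with five derivatives [14]. Section 4 makes this precise. Section 5 shows that the prescribed locations destroy the rate near the extremes.

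The cubic smoothing spline uses the same functional $S$, but in general does not improve on $n^{-4/9}$ even when optimally tuned [13]. For smooth fits under the multiresolution condition, the rates $(\log n/n)^{3/8}$ and $(\log n/n)^{2/5}$ are obtained in [7] and [6], assuming only two derivatives.

The closest result is for the taut string itself. Mammen and van de Geer [12, Theorem 12] show that, for a range of radii, it has the rate $n^{-1/3}$ and Chernoff's limit law where $f'\neq0$. Piecewise constant signals are treated in [8]. We obtain the corresponding limit theorem for smoothness functionals of every higher order, where convex minorants and min-max formulae are no longer available. Limit laws with similar rates were derived for $k$-monotone estimators in [1], conditionally on a conjecture about spline interpolation. They involve a different process.

The scheme of localization, compactness and uniqueness follows [9]. Our localization is an energy argument in the spirit of those used by Bernis [3] to prove compactness of support in higher order elliptic problems.

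## 2 Taut string

Let $F(t)=\int_0^tf$, and let $Y$ be the linear interpolant of $Y(t_i)=n^{-1}\sum_{j\le i}y_j$, $i=0,\dots,n$. The tube is

$$\mathcal T=\{G\in C[0,1]:\ |G-Y|\le\lambda,\ G(0)=Y(0),\ G(1)=Y(1)\}.$$

The radius $\lambda=\lambda_n>0$ may depend on the data unless stated otherwise. It is constant along the tube, so we do not treat the local squeezing used in [5] and [11].

The taut string $T$ is the shortest curve in $\mathcal T$. We use two known facts (see [5] and [2, Section 5]).

* **(T1)** $T$ is piecewise linear. Its slope increases only at points where $T=Y+\lambda$ and decreases only at points where $T=Y-\lambda$.
* **(T2)** No function in $\mathcal T$ has a derivative with fewer local extremes than $T'$.

Only extremes in the interior of $[0,1]$ are counted. We call the maximal intervals of constancy on which $T'$ has a local extreme its *plateaus*, and denote their midpoints by $p_1<p_2<\cdots$.

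## 3 The smoothing problems

For $m\geq2$ consider

$$\text{minimize }\int_0^1(G^{(m)})^2\quad\text{subject to } G\in\mathcal T\cap H^m(0,1).\tag{$P_m$}$$

The feasible set is nonempty, closed and convex, and its sublevel sets are bounded in $H^m$. A solution therefore exists. We let $\hat F$ be any measurable choice of solution and put $\hat f=\hat F'$. The functional $S$ corresponds to $m=3$.

Problem $(Q)$ is $(P_3)$ with the shape constraints of [11] added. On each interval into which the $p_j$ divide $[0,1]$, we require $G''\ge0$ if $T'$ is nondecreasing there and $G''\le0$ otherwise. We denote a solution by $\tilde F$ and put $\tilde f=\tilde F'$, with an arbitrary definition if $(Q)$ is infeasible. The quadratic program QP3 of [11] is the finite difference version of $(Q)$. We work with the integral throughout.

The condition on the radius is

$$\lambda\to0\quad\text{and}\quad n^{2m/(4m-1)}\lambda\to\infty\quad\text{in probability}.\tag{$R_m$}$$

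The radius $\lambda=cn^{-1/2}$ used in the asymptotic theory of [5] satisfies it for every $m$ and every $c>0$.

## 4 Rates of convergence

Let $B$ be a standard two-sided Brownian motion with $B(0)=0$.

**Theorem 4.1** *(limit process) Let $m\ge2$. Almost surely there is exactly one $V\in C^{2m-2}(\mathbb R)$ such that*

1. *$V\ge B$;*
2. *the distribution $(-1)^mV^{(2m)}+1$ is a nonnegative measure carried by $\{V=B\}$;*
3. *$V(x)=o(|x|)$ as $|x|\to\infty$.*

*For $1\le j\le 2m-2$ the process $V^{(j)}$ is stationary and the law of $V^{(j)}(0)$ has no atoms. This law is symmetric for odd $j$.*

**Theorem 4.2** *(limit law) Let $m\geq2$ and $f\in C^{2m-1}[0,1]$, and assume $(R_m)$. Let $t\in(0,1)$ satisfy $a:=(-1)^mf^{(2m-1)}(t)\ne0$, and put*

$$\ell=\Big(\frac{\sigma^2}{na^2}\Big)^{1/(4m-1)}.\tag{4.1}$$

*Then for every $K>0$*

$$\frac{(\hat f-f)(t+\ell\,\cdot)}{a\,\ell^{2m-1}}\ \xrightarrow{\ d\ }\ V'\qquad\text{in } C^{2m-3}[-K,K].$$

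*In particular, for $m=3$,*

$$n^{5/11}\big(\hat f(t)-f(t)\big)\ \xrightarrow{\ d\ }\ \sigma^{10/11}\,|f^{(5)}(t)|^{1/11}\,V'(0).$$

The statement includes that the rescaled error belongs to $C^{2m-3}[-K,K]$ with probability tending to one.

**Theorem 4.3** *(uniform rates) Let $m\geq2$ and $f\in C^{2m-1}[0,1]$, and let $J\subset(0,1)$ be a compact interval. Assume that $\lambda\to0$ and $(n/\log n)^{2m/(4m-1)}\lambda\to\infty$ in probability. Then*

$$\sup_J|\hat f-f|=O_P\big(\lambda^{1-1/(2m)}\big).$$

*If $f^{(2m-1)}$ has no zero in $J$, then*

$$\sup_J|\hat f-f|=O_P\big((\log n/n)^{(2m-1)/(4m-1)}\big).$$

The second rate is the optimal uniform rate for $2m-1$ derivatives [15]. For $m=3$ and $\lambda=cn^{-1/2}$ the first is $n^{-5/12}$. Neither the lower bound on the radius nor the condition on the derivative can be dropped.

**Proposition 4.4**

*(a) In Theorem 4.2 replace $(R_m)$ by $n^{2m/(4m-1)}\lambda\to0$. Then $\ell^{1-2m}\sup_{|s-t|\le\ell}|\hat f(s)-f(s)|\to\infty$ in probability.*

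*(b) Let $m=3$, $\lambda=cn^{-1/2}$ and $f\in C^6[0,1]$, and suppose $f^{(5)}(t)=0\ne f^{(6)}(t)$ for some $t\in(0,1)$. There is $c'>0$ such that, for every neighbourhood $U$ of $t$, we have $\sup_U|\hat f-f|\ge c'n^{-3/7}$ with probability tending to one.*

## 5 Location of the extreme values

We now take $m=3$ and make the following assumption.

**(A)** $f\in C^5[0,1]$, the zeros of $f'$ in $[0,1]$ are $0<\tau_1<\dots<\tau_k<1$ with $k\geq1$, and $\kappa_j:=|f''(\tau_j)|>0$ for all $j$.

Put

$$h_j=\Big(\frac{3\lambda}{\kappa_j}\Big)^{1/3},\qquad \delta_j=\Big(\frac{4\sigma^2}{n\kappa_j^2h_j^2}\Big)^{1/3}.$$

Let $Z_1,Z_2$ be independent copies of Chernoff's variable $\operatorname{argmax}_x(B(x)-x^2)$, which has a continuous distribution [4].

**Theorem 5.1** *(midpoints) Assume (A) and $(R_3)$. With probability tending to one, $T'$ has exactly $k$ local extremes, of the same types as those of $f$. The end points of the $j$-th plateau are $\tau_j\pm h_j(1+o_P(1))$. If moreover $\lambda$ is nonrandom and $\lambda=o(n^{-3/8})$, then*

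$$\frac{p_j-\tau_j}{\delta_j}\ \xrightarrow{\ d\ }\ \frac{Z_1+Z_2}2 .$$

This is cube root behaviour of the kind found for interval estimators of the mode in [4] and [10]. The next theorem gives its effect on the smoothing step. We write $X_n\asymp_Px_n$ if both $X_n/x_n$ and $x_n/X_n$ are $O_P(1)$.

**Theorem 5.2** *(prescribed locations) Assume (A) and $(R_3)$. Then $(Q)$ is feasible with probability tending to one, and the following hold.*

*(a) If $t\in(0,1)$, $f'(t)\neq0$ and $f^{(5)}(t)\ne0$, the conclusion of Theorem 4.2 holds for $\tilde f$.*

*(b) Let $\lambda$ be nonrandom with $\lambda=o(n^{-3/8})$, and let $J\subset(0,1)$ be a compact interval with some $\tau_j$ in its interior. Then*

$$\sup_J|\tilde f-f|\ \asymp_P\ n^{-1/6}\lambda^{7/18}.$$

For every radius allowed in (b) this is slower than $n^{-25/66}$, and hence slower than $n^{-2/5}$. The loss can be avoided.

**Theorem 5.3** *(free locations) Assume (A), $(R_3)$ and $f^{(5)}(\tau_j)\ne0$ for all $j$. With probability tending to one, the derivative of every solution of $(P_3)$ has exactly $k$ local extremes $\hat\tau_1<\dots<\hat\tau_k$, and $\hat\tau_j$ lies in the $j$-th plateau and is of the same type. With $\ell_j$ given by (4.1) at $t=\tau_j$,*

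$$\frac{\hat\tau_j-\tau_j}{\ell_j^{4}}\ \xrightarrow{\ d\ }\ \frac{f^{(5)}(\tau_j)}{f''(\tau_j)}\,V''(0).$$

Suppose then that $(Q)$ is relaxed so that each extreme may lie anywhere in its plateau. Under the assumptions of Theorem 5.3, the relaxed problem has the same solutions as $(P_3)$ with probability tending to one. For $\lambda=cn^{-1/2}$ the errors compare as follows.

| | extremes at the midpoints | extremes anywhere in the plateaus |
|---|---|---|
| value at an interior point with $f'f^{(5)}\neq0$ | $n^{-5/11}$ | $n^{-5/11}$ |
| maximal error in a small fixed neighbourhood of $\tau_j$ | $n^{-13/36}$ | at most $(\log n/n)^{5/11}$ |
| location of $\tau_j$ | $n^{-2/9}$ | $n^{-4/11}$ |

## 6 Proofs

We write $I_r(x)=(x-r,x+r)$ and $I_r=I_r(0)$. The constants $C$ in Section 6.1 depend only on $m$. Later they may also depend on $f$, $\sigma$ and other fixed quantities, but never on $n$.

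### 6.1 The obstacle problem

On an interval $I$ of length $s$ we have the standard Sobolev inequality

$$s^j\sup_I|z^{(j)}|\le C\Big(s^{-1}\int_I|z|+s^{m-1/2}\|z^{(m)}\|_{L^2(I)}\Big),\qquad 0\le j<m.\tag{6.1}$$

Fix $\zeta\in C_c^\infty(I_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I_{1/2}$. The *cutoff* of $I_r(x)$ is $\eta=\zeta((\cdot-x)/r)^{2m}$. The following inequality is of the usual Caccioppoli type.

**Lemma 6.1** *For $z\in H^m(I_r(x))$ and $g\in L^2(I_r(x))$,*

$$\int_{I_{r/2}(x)}(z^{(m)})^2\le2\int(z^{(m)}+g)(\eta z)^{(m)}+C\int_{I_r(x)}\big(r^{-2m}z^2+g^2\big).$$

**Proof:** By scaling let $x=0$ and $r=1$. Put $A_j=\|\zeta^jz^{(j)}\|_2$. Integration by parts gives $A_j^2\le A_{j-1}A_{j+1}+CA_{j-1}A_j$ for $1\le j<m$. By induction, $A_j\le\gamma A_m+C_\gamma A_0$ for $j<m$ and every $\gamma>0$.

Since $|\eta^{(m-j)}|\le C\zeta^{m+j}$, Leibniz' rule gives $(\eta z)^{(m)}=\zeta^m(\zeta^mz^{(m)}+P)$ with $\|P\|_2\le C\sum_{j<m}A_j\le\frac14A_m+CA_0$. Hence

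$$\int(z^{(m)}+g)(\eta z)^{(m)}\ge A_m^2-A_m\|P\|_2-\|g\|_2(A_m+\|P\|_2)\ge\tfrac12A_m^2-C(A_0^2+\|g\|_2^2).\qquad\square$$

Let $w,q$ be continuous and $\Lambda>0$. We call $v\in H^m(I)$ a *local solution* on $I$ if $w\le v\le w+\Lambda$ and

$$\int\big(v^{(m)}\psi^{(m)}+q\psi\big)\ge0\tag{6.2}$$

for every compactly supported $\psi\in H^m(I)$ with $w\le v+\psi\le w+\Lambda$.

The next result is the main step. It shows that a local solution comes as close to the lower wall as the roughness of that wall permits. The bounds do not involve $\Lambda$.

**Proposition 6.2** *There is $\varepsilon=\varepsilon(m)\in(0,\frac12)$ with the following property. Let $R=(\Lambda/\varepsilon)^{1/(2m)}$, and let $v$ be a local solution on $I_R(x)$ with $\frac12\le q\le2$. Suppose that $0<\rho\le R/2$ and*

$$\operatorname{osc}_{I_r(x)}w\le\varepsilon^2r^{2m}\qquad\text{for }\rho\le r\le R.\tag{6.3}$$

*Then $v-w\le\varepsilon\rho^{2m}$ on $I_{\rho/2}(x)$, and*

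$$\|v^{(j)}\|_{L^\infty(I_{\rho/4}(x))}\le C\rho^{2m-j},\qquad1\le j\le2m-1 .$$

**Proof:** Let $x=0$. We claim that for $\rho\le r\le R$

$$v-w\le\varepsilon r^{2m}\text{ on }I_r\quad\Longrightarrow\quad v-w\le\varepsilon(r/2)^{2m}\text{ on }I_{r/2}.\tag{6.4}$$

The substitution $v\mapsto r^{-2m}v(r\,\cdot)$, applied also to the walls, preserves (6.2) with $q$ replaced by $q(r\,\cdot)$. We may therefore assume $r=1$, $\Lambda\ge\varepsilon$ and $\operatorname{osc}_{I_1}w\le\varepsilon^2$.

The constant $M=\sup_{I_1}w$ lies between the walls, and $z=v-M$ satisfies $-\varepsilon^2\le z\le\varepsilon$. As $v-\eta z=(1-\eta)v+\eta M$, we may take $\psi=-\eta z$ in (6.2). Using $z\ge|z|-2\varepsilon^2$ we obtain

$$\int z^{(m)}(\eta z)^{(m)}\le-\int q\eta z\le-\frac12\int_{I_{1/2}}|z|+8\varepsilon^2 .$$

Lemma 6.1 now gives

$$\int_{I_{1/2}}\big((z^{(m)})^2+|z|\big)\le C\varepsilon^2 .$$

Apply (6.1) on subintervals of length $s=\varepsilon^{1/2}$. Since $m\geq2$, this yields $|z|\le C\varepsilon^{3/2}$ on $I_{1/2}$. Thus $v-w\le C\varepsilon^{3/2}+\varepsilon^2\le4^{-m}\varepsilon$ there, provided $\varepsilon$ is small enough. This proves (6.4).

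The left side of (6.4) holds for $r=R$ because $\Lambda=\varepsilon R^{2m}$. Halving $r$ until it falls below $\rho$ gives the first assertion.

For the second, scale so that $\rho=1$. On $I_{1/2}$ we have $v-w\le\varepsilon<\Lambda$ and $|v-w(0)|\le1$. Small positive multiples of nonnegative test functions are admissible in (6.2), so $\mu=(-1)^mv^{(2m)}+q$ is a nonnegative measure on $I_{1/2}$. Testing it against a fixed smooth cutoff gives $\mu(I_{1/4})\le C$.

Hence $v^{(2m-1)}$ has variation at most $C$ on $I_{1/4}$. On that interval $v-w(0)$ is therefore a polynomial of degree at most $2m-1$ plus a function whose derivatives of orders $0,\dots,2m-1$ are bounded by $C$. The polynomial is bounded, and so are its derivatives. $\square$

### 6.2 The results of Section 4

Put $W=Y-F$ and $\omega(s)=\sup_{|x-x'|\le s}|W(x)-W(x')|$. We may write $\xi_i=\sqrt n(B_n(t_i)-B_n(t_{i-1}))$ for a Brownian motion $B_n$ on $[0,1]$. The deterministic part of $W$ is $O(1/n)$. Gaussian tail bounds and a union bound show that, with probability tending to one,

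$$\sup|W-\sigma n^{-1/2}B_n|\le\frac{C\sqrt{\log n}}{n},\qquad \omega(s)\le C\sqrt{\frac{s\log n}n}\quad\text{for all }s\ge\frac1n.\tag{6.5}$$

Let $a=(-1)^mf^{(2m-1)}(t)\ne0$. For any $\ell>0$ define

$$
\begin{aligned}
w(x)&=\frac{W(t+\ell x)-W(t)}{a\ell^{2m}},&\Lambda&=\frac{2\lambda}{|a|\ell^{2m}},\\
v(x)&=\frac{(\hat F-F)(t+\ell x)-W(t)}{a\ell^{2m}}+\frac\Lambda2,\qquad& q(x)&=\frac{f^{(2m-1)}(t+\ell x)}{f^{(2m-1)}(t)}.
\end{aligned}\tag{6.6}
$$

The tube condition becomes $w\le v\le w+\Lambda$. Minimality gives $\int\hat F^{(m)}\Psi^{(m)}\ge0$ whenever $\hat F+\Psi$ is feasible. For compactly supported $\Psi$ we also have $\int F^{(m)}\Psi^{(m)}=(-1)^m\int f^{(2m-1)}\Psi$. Hence $v$ is a local solution. The radius $R$ of Proposition 6.2 satisfies

$$\ell R=\big(2\lambda/(\varepsilon|a|)\big)^{1/(2m)}.\tag{6.7}$$

**Proof of Theorems 4.1 and 4.2:**

*Uniqueness.* Let $V_1,V_2$ satisfy conditions 1–3, with measures $\mu_1,\mu_2$, and put $z=V_1-V_2$. Then $z\le0$ on the support of $\mu_1$ and $z\ge0$ on that of $\mu_2$. For the cutoff $\eta$ of $I_r$ it follows that

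$$\int z^{(m)}(\eta z)^{(m)}=\int\eta z\,d(\mu_1-\mu_2)\le0 .$$

The identity holds by mollification, since $\eta z\in C_c^m$. Lemma 6.1 gives $\int_{I_{r/2}}(z^{(m)})^2=o(r^{3-2m})$ as $r\to\infty$. Thus $z$ is a polynomial, and by condition 3 it is constant.

Consequently $\mu_1=\mu_2$. This measure is not zero, for otherwise $V_1$ would be a polynomial of degree $2m$. On its support $V_1=B=V_2$, so $z=0$.

*Compactness.* Take $\ell$ as in (4.1), so that $|a|\ell^{2m}=\sigma\sqrt{\ell/n}$, and give the quantities in (6.6) the index $n$. We realize all samples on one probability space by choosing

$$B_n(s)=\operatorname{sgn}(a)\sqrt\ell\,\big(B((s-t)/\ell)-B(-t/\ell)\big).$$

By (6.5), $\sup|w_n-B|\to0$ in probability, the supremum being over the whole domain of $w_n$. By $(R_m)$ and (6.7), $\Lambda_n\to\infty$, $R_n\to\infty$ and $\ell R_n\to0$ in probability. Every subsequence has a further subsequence along which these limits hold almost surely. We argue pathwise along it.

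There is a finite random $A$ with $|w_n(x)|\le A(1+|x|^{2/3})$ for all large $n$. Then $\operatorname{osc}_{I_r(x)}w_n\le2A(1+|x|^{2/3}+r^{2/3})$. So (6.3) holds with

$$\rho(x)=\big(A'(1+|x|^{2/3})\big)^{1/(2m)},$$

where $A'$ depends only on $A$ and $m$. For $x$ in a fixed compact set and large $n$, we also have $\rho(x)\le R_n/2$ and $\frac12\le q_n\le2$ on $I_{R_n}(x)$.

Proposition 6.2 gives

$$0\le v_n(x)-w_n(x)\le A'(1+|x|^{2/3}),\tag{6.8}$$

together with locally uniform bounds on $v_n',\dots,v_n^{(2m-1)}$. By the Arzelà–Ascoli theorem, $(v_n)$ is relatively compact in $C^{2m-2}_{\rm loc}(\mathbb R)$.

*Identification.* Let $V$ be a limit point. Conditions 1 and 3 follow from (6.8). Since $\Lambda_n\to\infty$, inequality (6.2) holds for any fixed nonnegative test function once $n$ is large. In the limit this gives $(-1)^mV^{(2m)}+1\ge0$.

On a compact subset of $\{V>B\}$, the functions $v_n$ converging to $V$ eventually touch neither wall. So (6.2) is an equality for test functions supported there, and condition 2 follows.

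By uniqueness and the subsequence criterion, $v_n\to V$ in $C^{2m-2}_{\rm loc}$ in probability. Differentiating proves Theorem 4.2. The same argument with $f(s)=s^{2m-1}$ and $\lambda=n^{-1/2}$ shows that $V$ exists and is a measurable function of $B$.

*Properties of $V$.* By uniqueness, $V(x+\cdot)-B(x)$ is the solution for $B(x+\cdot)-B(x)$, and $V(-\,\cdot)$ is the solution for $B(-\,\cdot)$. This gives the symmetry, and the stationarity of $V-B$ and of the derivatives of $V$.

Since $\limsup_{x\downarrow0}B(x)/x=\infty$ and $V$ is differentiable, $V(0)>B(0)$ almost surely. By Fubini's theorem $\{V=B\}$ is a null set. On each component of its complement, $V$ is a polynomial of exact degree $2m$. Hence every level set of $V^{(j)}$ is null. Stationarity and Fubini's theorem give $P(V^{(j)}(0)=c)=0$ for all $c$. $\square$

The next lemma requires no sign condition on $f^{(2m-1)}$.

**Lemma 6.3** *Let $f\in C^{2m-1}[0,1]$, $I_r(x)\subset(0,1)$ and $r^{2m}\le\lambda$. Let $G,\phi\in H^m(I_r(x))$ and $z=G-F-\phi$. Suppose that $|z|\le2\lambda$, that $|\phi^{(m)}|\le C_0\lambda r^{-m}$, and that $\int G^{(m)}(\eta z)^{(m)}\le0$ for the cutoff $\eta$ of $I_r(x)$. Then, with $C$ depending on $C_0$,*

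$$\int_{I_{r/2}(x)}(z^{(m)})^2\le C\lambda^2r^{1-2m},\qquad\sup_{I_{r/2}(x)}|z'|\le C\lambda/r .$$

**Proof:** We have

$$\int(z^{(m)}+\phi^{(m)})(\eta z)^{(m)}\le\Big|\int f^{(2m-1)}\eta z\Big|\le C\lambda r\le C\lambda^2r^{1-2m}.$$

Apply Lemma 6.1 and then (6.1) with $s=r$. $\square$

From now on inequalities are understood to hold with probability tending to one, and $o(\cdot)$ is understood in probability.

**Proof of Theorem 4.3:** Let $r=\lambda^{1/(2m)}$. By (6.5), $\omega(r)\le\lambda$. For $x\in J$ take the constant $\phi=W(x)$ and $z=\hat F-F-\phi$. Then $F+\phi$ lies between the walls on $I_r(x)$, so $\hat F-\eta z$ is feasible. Lemma 6.3 with $G=\hat F$ gives the first assertion.

For the second, use (6.6) with $\ell=1$ at each $t\in J$. By (6.7), $R\to0$ uniformly in $t$, so $\frac12\le q\le2$ on $I_R$. Put $\rho=K(\log n/n)^{1/(4m-1)}$. For $K$ large, (6.5) implies (6.3) simultaneously for all $t\in J$. Also $\rho/R\to0$. Proposition 6.2 gives $|\hat f(t)-f(t)|=|av'(0)|\le C\rho^{2m-1}$. $\square$

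**Proof of Proposition 4.4:** (a) In the coupling above we now have $\Lambda_n\to0$, so $v_n\to B$ uniformly on $[-1,1]$ in probability. As $B$ is almost surely not Lipschitz there, $\sup_{[-1,1]}|v_n'|\to\infty$ in probability.

(b) Use (6.6) with $\ell=1$ at the points $s_\pm=t\pm K\lambda^{1/7}$. The corresponding values $a_\pm$ have opposite signs and are of order $K\lambda^{1/7}$. Hence $R$ is of order $K^{-1/6}\lambda^{1/7}$, and $\frac12\le q\le2$ on $I_R$ if $K$ is large. Since $\omega(C\lambda^{1/7})=o(\lambda)$, condition (6.3) holds with $\rho=R/2$.

By Proposition 6.2, $(\hat F-Y)(s_\pm)$ is within $\lambda/32$ of $-\lambda\operatorname{sgn}a_\pm$. As $W(s_+)-W(s_-)=o(\lambda)$, we get $|\int_{s_-}^{s_+}(\hat f-f)|\ge\lambda$. The error is therefore at least $\lambda^{6/7}/(2K)$ somewhere in $[s_-,s_+]$. $\square$

### 6.3 The results of Section 5

Assume (A) and $(R_3)$, and put $b=\lambda^{1/4}$. Since $\lambda\ge n^{-6/11}$, (6.5) gives

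$$\omega(b)/\lambda\le C(\log n)^{1/2}n^{-1/44}\to0 .\tag{6.9}$$

Extend $W$ by constants beyond $[0,1]$ and convolve it with a smooth probability kernel scaled to $[-b,b]$. Add $F$, and then an affine function which restores the end values of $Y$. The resulting function $G_0$ satisfies

$$\|G_0-Y\|_\infty=o(\lambda),\quad\|G_0''-f'\|_\infty=o(\lambda^{1/2}),\quad\|G_0'''-f''\|_\infty=o(\lambda^{1/4}).\tag{6.10}$$

In particular $G_0\in\mathcal T$, and by (A) the function $G_0'$ has exactly $k$ local extremes.

**Proof of Theorem 5.1:**

*The number of extremes.* By (T2), $T'$ has at most $k$ local extremes. We show that $T'\to f$ uniformly.

Let $x$ not be a knot, and let $L$ be the maximal interval containing $x$ on which $T'\ge T'(x)$. If $|L|\le b$, at least one end of $L$ is interior, and (T1) gives $\int_LT'\le\int_Lf+\omega(b)-\lambda\le\int_Lf$. Otherwise choose an interval $L'\subset L$ of length $b$ containing $x$. Then $\int_{L'}T'\le\int_{L'}f+3\lambda$. In both cases $T'(x)\le f(x)+Cb+3\lambda/b$. The lower bound is symmetric.

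Fix $j$ and drop it from the notation. We may suppose that $\tau$ is a maximum. Choose a fixed interval $N=[\tau-d,\tau+d]\subset(0,1)$ on which $f''\le-\kappa/2$. By uniform convergence, $c=\max_NT'$ is attained on a plateau $[\alpha,\beta]$ which shrinks to $\tau$. Hence $T'$ has exactly $k$ extremes, of the right types.

*The end points.* By the tube condition and (T1),

$$Y(x')-Y(x)-c(x'-x)\le2\lambda\quad\text{for }x<x'\text{ in }N,\quad\text{with equality at }(\alpha,\beta).\tag{6.11}$$

Define $c_0$ and $\alpha_0<\tau<\beta_0$ in $N$ by $f(\alpha_0)=f(\beta_0)=c_0$ and $\int_{\alpha_0}^{\beta_0}(f-c_0)=2\lambda$. Taylor's formula gives $\alpha_0=\tau-h+O(h^2)$ and $\beta_0=\tau+h+O(h^2)$. The error formula for linear interpolation gives

$$|f(x)-c_0|\ge\tfrac\kappa4|x-\alpha_0|\,|x-\beta_0|,\qquad x\in N.\tag{6.12}$$

Using (6.11) at $(\alpha_0,\beta_0)$, we find $c_0-c\le\omega(3h)/h=o(h^2)$.

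Let $E$ be the symmetric difference of $[\alpha,\beta]$ and $[\alpha_0,\beta_0]$. The equality in (6.11) reads

$$\int_E|f-c_0|=(c_0-c)(\beta-\alpha)+W(\beta)-W(\alpha).\tag{6.13}$$

By (6.12), the left side is at least $h|E|^2/C$. Since $\omega(s)\le(1+s/h)\omega(h)$ and $\beta-\alpha\le3h+|E|$, the right side is at most $o(h^2)(h+|E|)$. Hence $|E|=o(h)$, which is the assertion about the end points. As the left side of (6.13) is nonnegative, we also obtain

$$|c-c_0|\le\omega(3h)/h.\tag{6.14}$$

*The limit law.* Now let $\lambda$ be nonrandom. We have $\kappa h\delta^2/2=\sigma\sqrt{\delta/n}$ and $nh^5\ge n^{1/11}$. Thus $\delta=o(h)$, and by (6.5) and (6.14),

$$\frac{|c-c_0|}{h\delta}\le C(\log n)^{1/2}(nh^5)^{-1/6}\to0 .$$

By (6.11), $\beta$ maximizes $Y(x)-cx$ on $[\tau,\tau+d]$. Uniformly for $\beta_0+\delta s$ in this interval,

$$\frac{Y(\beta_0+\delta s)-Y(\beta_0)-c\delta s}{\sigma\sqrt{\delta/n}}=B^+_n(s)-D_n(s)+o(1)(1+|s|).$$

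Here $B_n^+$ is a standard two-sided Brownian motion restricted to an interval which tends to $\mathbb R$. The drift satisfies $D_n(s)\to s^2$ locally uniformly, and $D_n(s)\ge s^2/5$ by (6.12).

The maximizers are therefore tight, and the argmax theorem [10, Theorem 2.7] gives $(\beta-\beta_0)/\delta\to Z_1$ in distribution. The same argument applies to $\alpha$. It uses the increments of $B_n$ to the left of $\tau$, so the two limits are independent. Finally, $(\alpha_0+\beta_0)/2-\tau=O(h^2)$, and this is $o(\delta)$ when $\lambda=o(n^{-3/8})$. $\square$

Fix $\chi\in C_c^\infty(I_1)$ with $\chi''(0)=1$.

**Lemma 6.4** *With probability tending to one, $(Q)$ is feasible and every solution $G$ of $(P_3)$ or of $(Q)$ satisfies $\|G''-f'\|_\infty\le C\lambda^{1/3}$.*

**Proof:** Put $s=\lambda^{1/3}$. By Theorem 5.1 and (6.10), $G_0''(p_j)=o(s)$. Define

$$G_*(x)=G_0(x)-\sum_jG_0''(p_j)\,s^2\chi\big((x-p_j)/s\big).$$

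Then $\|G_*-Y\|_\infty=o(\lambda)$, $G_*''\to f'$ in $C^1$, and $G_*''(p_j)=0$. So $G_*$ is feasible for both problems. Moreover $\|G_*'''-F'''\|_2^2=o(s)$.

Let $z=G-G_*$, so that $|z|\le2s^3$. Minimality gives $\int G'''z'''\le0$. One integration by parts gives $|\int F'''z'''|\le C\|z''\|_\infty$. Hence

$$\|z'''\|_2^2\le-\int G_*'''z'''\le s^{1/2}\|z'''\|_2+C\|z''\|_\infty .$$

By (6.1), $\|z''\|_\infty\le C(s+s^{1/2}\|z'''\|_2)$. Together these inequalities give $\|z'''\|_2\le Cs^{1/2}$ and $\|z''\|_\infty\le Cs$. Since $\|G_*''-f'\|_\infty=o(s)$, the lemma follows. $\square$

**Proof of Theorem 5.2:** (a) By Lemma 6.4, $\tilde F''$ is bounded away from zero on a fixed neighbourhood of $t$. If $\Psi\in H^3$ is supported there and $\tilde F+\Psi\in\mathcal T$, then $\tilde F+\theta\Psi$ is feasible for $(Q)$ for small $\theta>0$. So (6.6), with $\tilde F$ in place of $\hat F$, defines a local solution on the rescaled neighbourhood. Nothing else about $\hat F$ was used in the proof of Theorem 4.2.

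(b) Put $\delta=n^{-1/3}\lambda^{-2/9}$ and $r=(\lambda/\delta)^{1/2}$. The asserted rate is $\lambda/r$. The assumptions on $\lambda$ and (6.5) give

$$r/\lambda^{1/3}\to\infty,\qquad r^6/\lambda=n\lambda^{8/3}\to0,\qquad\omega(4r)/\lambda\le C(\log n)^{1/2}n^{-5/132}\to0 .$$

By Theorem 5.1, the event

$$\delta/M\le|f'(p_j)|\le M\delta\quad\text{for all }j$$

has limiting probability as close to one as we like if $M$ is large. We work on this event and let constants depend on $M$. By Lemma 6.4, $\tilde F''$ has no zero at distance $r$ or more from the set of midpoints. Put $u=\tilde F-F$.

*Upper bound.* We apply Lemma 6.3 with $G=\tilde F$ and $z=u-\phi$ on two kinds of interval.

First let $x\in J$ have distance at least $2r$ from all midpoints. On $I_r(x)$ take $\phi=W(x)$. Then $F+\phi$ lies between the walls and the shape constraint is strict. So $\tilde F-\theta\eta z$ is feasible for small $\theta>0$.

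On $I_{4r}(p_j)$ take

$$\phi(x)=W(p_j)-f'(p_j)(\gamma r)^2\chi\big((x-p_j)/(\gamma r)\big),$$

where $\gamma\in(0,1]$ is fixed with $M\gamma^2\|\chi\|_\infty\le\frac12$. Then $|\phi-W|\le\lambda$, $|\phi'|\le C\lambda/r$ and $|\phi'''|\le C\lambda/r^3\to0$. Also $(F+\phi)''(p_j)=0$. Hence $F+\phi$ satisfies the tube and shape constraints on this interval.

The function $\tilde F-\theta\eta z=(1-\theta\eta)\tilde F+\theta\eta(F+\phi)$ lies in the tube. On $I_{2r}(p_j)$ the weights are constant, so it has the required shape there. On the rest of the support of $\eta$ the shape constraint is strict. So this function too is feasible for small $\theta>0$.

In both cases minimality gives $\int\tilde F'''(\eta z)'''\le0$. Lemma 6.3 now yields

$$\sup_J|u'|\le C\lambda/r,\qquad\int_{I_{2r}(p_j)}(u''')^2\le C\lambda^2r^{-5}.\tag{6.15}$$

*Lower bound.* Let $\tau_j$ be interior to $J$. The shape constraint forces $\tilde F''(p_j)=0$, so $|u''(p_j)|=|f'(p_j)|\ge\lambda/(Mr^2)$. Apply (6.1) with $m=2$ to $u'$, on the interval of length $\theta r$ centred at $p_j$, where $0<\theta\le1$. With (6.15) this gives

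$$\frac{\theta\lambda}{Mr}\le C\sup_J|u'|+C\theta^{3/2}\frac\lambda r .$$

For a small fixed $\theta$, the last term is at most half of the left side. Hence $\sup_J|u'|\ge\lambda/(Cr)$. $\square$

**Proof of Theorem 5.3:** By Lemma 6.4, $\hat f'$ has the sign of $f'$ at all points farther than $C\lambda^{1/3}$ from the $\tau_j$.

Use the rescaling in the proof of Theorem 4.2 at $t=\tau_j$. That proof shows that the hypotheses of Proposition 6.2 hold with $x=0$ and $\rho=R_n/2$, with probability tending to one. They do not depend on which solution is chosen. By (6.7) the conclusion is

$$|\hat f'-f'|\le C\lambda^{2/3},\qquad|\hat f''-f''|\le C\lambda^{1/2}$$

on an interval of radius $\lambda^{1/6}/C$ around $\tau_j$.

On this interval $\hat f'$ is strictly monotone and has exactly one zero $\hat\tau_j$, and $|\hat\tau_j-\tau_j|\le C\lambda^{2/3}$. As $\lambda^{1/6}\gg\lambda^{1/3}$, the points $\hat\tau_1,\dots,\hat\tau_k$ are the only zeros of $\hat f'$. As $\lambda^{2/3}=o(h_j)$, Theorem 5.1 shows that $\hat\tau_j$ lies in the $j$-th plateau and is of the same type.

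By Theorem 4.2, $\hat f'-f'=O_P(\ell_j^4)$ uniformly on $I_{\ell_j}(\tau_j)$. So $\hat f'$ changes sign in that interval and $\hat\tau_j-\tau_j=O_P(\ell_j^4)$. Since $a=-f^{(5)}(\tau_j)$, the equation $\hat f'(\hat\tau_j)=0$ becomes

$$f''(\tau_j)(\hat\tau_j-\tau_j)(1+o(1))=f^{(5)}(\tau_j)\,\ell_j^4\,v_n''\big((\hat\tau_j-\tau_j)/\ell_j\big).$$

The last factor converges in distribution to $V''(0)$. $\square$

## Bibliography

1. F. Balabdaoui and J. A. Wellner. Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Annals of Statistics*, 35:2536–2564, 2007.
2. U. Bauer, A. Munk, H. Sieling and M. Wardetzky. Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals. *Foundations of Computational Mathematics*, 17:1–33, 2017.
3. F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Communications in Partial Differential Equations*, 9:271–312, 1984.
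4. H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.
5. P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.
6. P. L. Davies, A. Kovac and M. Meise. Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37:2597–2625, 2009.
7. P. L. Davies and M. Meise. Approximating data with weighted smoothing splines. *Journal of Nonparametric Statistics*, 20:207–228, 2008.
8. D. Ghoshal, S. Goswami and S. Chatterjee. Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.
9. P. Groeneboom, G. Jongbloed and J. A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. *Annals of Statistics*, 29:1653–1698, 2001.
10. J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.
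11. A. Majidi and L. Davies. Nonparametric regression subject to a given number of local extreme value. In *Algorithms for Approximation IV*, University of Huddersfield, 2002.
12. E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25:387–413, 1997.
13. J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. *Annals of Statistics*, 11:141–156, 1983.
14. C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360, 1980.
15. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.
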